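# Closed Forms for Group-Averaged Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Averaging a two-layer network over a symmetry group makes it invariant at no cost in approximation error, but for a continuous group every hidden unit becomes an integral. For rotations of a single vector, this integral is known to be an incomplete beta function. We determine all linear actions of compact groups for which the averaged threshold or ReLU unit has a closed form in the sense of Liouville. We first show that the average reduces exactly to finitely many averages over a smaller group, read off from the stabilizer of a generic input. A closed form exists if and only if this group is trivial, is a circle, or is $SU(2)$ or $SO(3)$ acting with spins at most one. The unit is then, respectively, piecewise polynomial in the bias, elementary, or a combination of incomplete elliptic integrals. Equivalently, a closed form exists if and only if no half-space cuts a piece of negative Euler characteristic from a generic orbit. For example, there is one for three points in $\mathbb{R}^5$, but none for three points in $\mathbb{R}^4$ or for symmetric $3\times3$ matrices.

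**Keywords:** Invariance, group-averaging, Barron, orbital integrals, localization, monodromy

## 1. Introduction

The simplest way to make a model respect a symmetry is to average it over the group. This preserves universality (Yarotsky, 2018). It also preserves the rate of Barron (1993), since averaging cannot increase the distance to an invariant target. Its drawback is cost: over a continuous group, a network with $k$ units becomes a sum of $k$ integrals. Other quantitative results therefore work with architectures designed for particular groups (Siegel et al., 2026).

Lawrence (2022) observed that for $SO(n)$ acting on $\mathbb{R}^n$ the integrals can be evaluated, so that Barron's rate is attained by $k$ explicit invariant units. She proposed finding such formulas for other groups, and cautioned that they might not always exist. The classical source of further examples is the formula of Harish-Chandra (1957) for adjoint representations, explained by Duistermaat and Heckman (1982), and its relatives for symmetric spaces with even multiplicities (Ben Saïd and Ørsted, 2005; Bergère and Eynard, 2009). In the other direction, Kirwan (1987) showed that exact stationary phase forces even Morse indices. Vassiliev (2015), extending a lemma of Newton, showed that the volume cut by a hyperplane from a smooth even-dimensional body is never algebraic.

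These results leave a gap. The negative ones exclude only narrow kinds of formula, and Lawrence's formula for even $n$ is already transcendental. The positive ones do not cover most inputs used in practice, such as several vectors or higher-order features. We therefore ask: *For which group actions does the averaged neuron have a closed form?*

**Our Contributions** We answer this question for every compact linear group (Theorem 2 and Remark 10). The positive half rests on an exact reduction of the averaged neuron to a smaller group (Theorem 3). The negative half rests on an obstruction that can be read from the topology of the real orbits (Theorems 7 and 8).

**Preliminaries and Notation** Let $G$ be a compact connected Lie group acting orthogonally on $V=\mathbb{R}^n$. Haar measures have mass one. The *averaged neuron* is

$$\bar{\mathbb 1}_{w,b}(x)=\int_G \mathbb 1(\langle w,gx\rangle\ge b)\,dg .$$

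It is the relative volume of the *cap* $\{p\in Gx:\langle w,p\rangle\ge b\}$. The cap is *regular* if $b$ is a regular value of $\langle w,\cdot\rangle$ on $Gx$. We write $\chi$ for the Euler characteristic and set $(u)_+^0=\mathbb 1(u\ge0)$.

Almost all points of $V$ have stabilizers conjugate to one subgroup $H$. These points and their orbits are called *principal*. Every orbit meets the fixed space $V^H$, so it suffices to know the neuron for $w,x\in V^H$. Let $T$ be a maximal torus of $H$, and $Z_G(T)$ its centralizer. The *reduced action* is that of

$$Z=Z_G(T)/T\qquad\text{on}\qquad U=V^T .$$

The group $Z$ is compact and connected, of rank $r=\operatorname{rank}G-\operatorname{rank}H$. The dimension $d$ of a principal orbit has the same parity as $r$. If $Z$ is $SU(2)$ or $SO(3)$, the *spins* of $U$ are those $\ell$ for which $U\otimes\mathbb{C}$ has an irreducible summand of dimension $2\ell+1$.

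An analytic function of $b$ is *Liouvillian* if it lies in a field built from $\mathbb{C}(b)$ in finitely many steps, each adjoining an algebraic element, a primitive, or the exponential of a primitive. This includes all elementary functions, and also incomplete beta functions and incomplete elliptic integrals with fixed parameters. The neuron *has a closed form* if, for almost every $(w,x)$, the function $b\mapsto\bar{\mathbb 1}_{w,b}(x)$ is Liouvillian on each of finitely many intervals that cover $\mathbb{R}$ up to their endpoints. *Piecewise algebraic* and *piecewise polynomial* are defined in the same way. The dependence on $(w,x)$ is unrestricted, which only strengthens the negative results.

**The Rotation-Invariant Neuron** Our starting point is the following formula.

**Theorem 1 (Lawrence, 2022)** *For $SO(n)$ acting on $\mathbb{R}^n$ and $0\le b<\|w\|\|x\|$,*

$$\bar{\mathbb 1}_{w,b}(x)=\tfrac12\, I_{1-b^2/(\|w\|\|x\|)^2}\Big(\tfrac{n-1}2,\tfrac12\Big),$$

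*where $I$ is the regularized incomplete beta function.*

Our main result says exactly how far this extends.

**Theorem 2** *The following are equivalent.*

*(a) The averaged neuron has a closed form.*

*(b) $Z$ is trivial, or $Z$ is a circle, or $Z$ is $SU(2)$ or $SO(3)$ and all spins of $U$ are at most $1$.*

*(c) No regular cap of a principal orbit has negative Euler characteristic.*

*Moreover, the neuron is piecewise algebraic if and only if $Z$ is trivial, and it is then piecewise polynomial.*

## 2. Actions with a Closed Form

For any action, one threshold unit averaged over $G$ equals a finite layer of powers of ReLU, pooled over $Z$ alone. A *polynomial on $Z$* means a finite sum of matrix coefficients of finite-dimensional representations.

**Theorem 3** *There are $n_1,\dots,n_J\in G$ normalizing $T$, an integer $m$, a nonzero polynomial $\Delta$ on $V^H\times V^H$, and polynomials $p_{jk}$ on $Z\times V^H\times V^H$, such that for all $w,x\in V^H$ and $b\in\mathbb{R}$,*

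$$\Delta(w,x)\,\bar{\mathbb 1}_{w,b}(x)=\sum_{j=1}^J\sum_{k=0}^m\int_Z\big(\langle w,zn_jx\rangle-b\big)_+^k\;p_{jk}(z,w,x)\,dz. \tag{1}$$

The proof is in Appendix A.2. It localizes the Laplace transform of the neuron to the fixed points of $T$. This requires an equivariantly closed extension of the integrand. Duistermaat–Heckman theory obtains one from a symplectic form, which general orbits lack. We obtain it by solving a linear system, which turns out to be solvable for generic $w$.

**Theorem 4** *Away from finitely many values of $b$, each integral in (1) is locally:*

*(i) a polynomial in $b$, if $Z$ is trivial;*

*(ii) an elementary function of $b$, if $Z$ is a circle;*

*(iii) a combination of elementary functions and incomplete elliptic integrals with algebraic limits, with coefficients polynomial in $b$, if $Z$ is $SU(2)$ or $SO(3)$ and all spins of $U$ are at most $1$.*

The proof is in Appendix A.3. For these actions, averaging Barron's network with generic weights gives an invariant network with the same number of units, each in closed form at almost every input.

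**Remark 5 (Point clouds in $\mathbb{R}^3$)** *Let $SO(3)$ act on $3\times m$ matrices, $m\ge2$. Let $\sigma_1\ge\sigma_2\ge|\sigma_3|$ be the singular values of $xw^\top$, with $\sigma_3$ carrying the sign of the determinant. Let $\lambda_1<\dots<\lambda_4$ be the sums $\pm\sigma_1\pm\sigma_2\pm\sigma_3$ with an even number of minus signs, which are generically distinct. Then case (iii) reads*

$$\bar{\mathbb 1}_{w,b}(x)=\frac1\pi\Big(\int_{\lambda_3}^{\lambda_4}-\int_{\lambda_1}^{\lambda_2}\Big)\frac{(s-b)_+\,ds}{\sqrt{\prod_i|s-\lambda_i|}} .$$

**Remark 6 (Comparison to Harish-Chandra)** *Case (i) is essentially known. If $Z$ is trivial the action is polar, so by Dadok (1985) it has the orbits of the isotropy representation of a symmetric space, and the even-multiplicity formulas cited above apply. Theorem 3 extends those formulas to all actions. For instance, it gives an elementary neuron for two points in any even dimension, and an elliptic one for three points in any odd dimension.*

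## 3. Actions without a Closed Form

We now show that the list in Theorem 4 is complete.

**Theorem 7** *Let $x$ be principal. For almost every $w$, the following hold.*

*(i) If some regular cap of $Gx$ in direction $w$ has $\chi<0$, then $b\mapsto\bar{\mathbb 1}_{w,b}(x)$ is not piecewise Liouvillian.*

*(ii) If $d$ is odd, then it is not piecewise algebraic.*

The proof (Appendix A.4) continues the neuron to complex biases. A cap with $\chi<0$ forces the vanishing cycles of the complexified orbit to intersect in a way that is incompatible with solvable monodromy. It remains to find such caps.

**Theorem 8** *Suppose that (b) or (c) of Theorem 2 fails. Then there is a nonempty open set of pairs $(w,x)$, with $x$ principal, for which $Gx$ has a regular cap in direction $w$ with $\chi<0$.*

The proof is in Appendix A.5. The threshold at spin $1$ has a concrete source. Spin $k/2$ produces caps modeled on the Fermat curve $z_1^k+z_2^k=1$, whose Euler characteristic $2k-k^2$ is negative exactly when $k\ge3$.

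Theorem 2 now follows. Theorems 3 and 4 give (b)⇒(a), Theorems 7 and 8 give (a)⇒(c), and Theorem 8 gives (c)⇒(b). If $r=0$, the neuron is piecewise polynomial. If $r=1$, it is not piecewise algebraic by Theorem 7(ii). If $r\ge2$, it has no closed form at all.

**Remark 9 (Comparison to Newton and Vassiliev)** *The Picard–Lefschetz framework is that of Vassiliev (2015), and Theorem 7(ii) is his argument transferred from bodies to orbits. It is also known that an odd Morse index on an even-dimensional hypersurface produces a logarithm, which rules out algebraicity (Agranovsky et al., 2022, Theorem 2.4). Neither obstruction rules out a Liouvillian formula. Using monodromy for that purpose is classical (Khovanskii, 2014). The new points are that the Euler characteristic of a real cap detects unsolvable monodromy, and that for orbits this test is exact.*

**Remark 10 (Other units and groups)** *The averaged unit with activation $(\cdot)_+^k$ is a constant multiple of a $k$-fold primitive of $\bar{\mathbb 1}_{w,b}(x)$ in $b$. So Theorem 2 holds verbatim for ReLU and its powers. For a disconnected compact group, the neuron has a closed form, or is piecewise algebraic, exactly when this is so for the identity component (Appendix A.4).*

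**Common architectures** For $SO(q)$ acting on $m$ points in $\mathbb{R}^q$, $q\ge2$, we have $Z=SO(e)$ and $U=(\mathbb{R}^e)^m$, where $e=q-2\lfloor (q-m)_+/2\rfloor$. This and other standard stabilizers give the following table.

| Action | $Z$ | Closed form |
|---|---|---|
| one point in $\mathbb{R}^q$, $q$ odd | trivial | polynomial |
| $m$ points; $q=2$, or $q$ even and $m\le2$ | circle | elementary |
| $m\ge2$ points; $q=3$, or $q$ odd and $m\le3$ | $SO(3)$ | elliptic |
| all other point clouds | $SO(e)$, $e\ge4$ | none |
| $U(q)$ on Hermitian matrices | trivial | polynomial |
| $SO(q)$ on symmetric matrices, $q\ge3$ | $SO(q)$ | none |
| $SO(3)$ on features containing a spin $\ge2$ | $SO(3)$ | none |
| translations of band-limited periodic signals | circle | elementary |
| translations of band-limited periodic images | $2$-torus | none |

## 4. Conclusion

Whether an averaged neuron can be written down is decided by the reduced action, and the incomplete beta neuron belongs to the first two of exactly three solvable families. Outside these families, an exact invariant unit needs non-Liouvillian special functions.

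Three questions remain. We have not determined which actions in the elliptic family have an elementary neuron. Theorem 8 excludes a closed form almost everywhere on an open set of pairs $(w,x)$, which rules out a general formula, but we have not shown failure at almost every pair. Finally, we give no bounds on the size of (1), and such bounds would decide when it is cheaper than numerical averaging.

## Appendix A. Proofs

### A.1. Complexified orbits

We use the slice theorem and the principal orbit theorem (Bredon, 1972). The stabilizer of a principal point fixes the normal space to its orbit, which has two consequences.

First, principal orbits have trivial normal bundle, so they are orientable. Second, let $V^H_{\rm pr}$ be the open set of principal points in $V^H$. Then $(g,v)\mapsto gv$ is a submersion from $G\times V^H_{\rm pr}$ onto the set of all principal points. Hence a $G$-invariant set is null in $V$ exactly when its intersection with $V^H_{\rm pr}$ is null there. The same holds for pairs, so almost every $(w,x)$ has representatives in $V^H\times V^H$ at which a given nonzero polynomial does not vanish.

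**Lemma 11** *Let $M$ be a principal orbit and $X\subset\mathbb{C}^n$ its Zariski closure. Then $X$ is smooth of dimension $d$, and $X\cap\mathbb{R}^n=M$. The invariant volume form $\omega$ of mass one on $M$ is the restriction of a polynomial form.*

**Proof** Invariant polynomials separate real orbits and are constant on $X$. So $X\cap\mathbb{R}^n=M$, and $\dim X=d$.

The singular locus $Y$ is a proper $G$-invariant subvariety defined over $\mathbb{R}$. Take a real polynomial $f$ that vanishes on $Y$ but not on $X$. The $G$-average of $f^2$ vanishes on $Y$. It equals a positive constant on $M$, hence on $X$. So $Y$ is empty.

Finally, approximate $\omega$ uniformly by a polynomial form and average over $G$. The result restricts to a nonzero multiple of $\omega$. ∎

### A.2. Proof of Theorem 3

Let $\Omega^\bullet(X)$ denote the algebraic differential forms on $X$, and $\mathrm d$ the exterior derivative. Vanishing statements like the next one are known for tame functions (Sabbah, 2006). For generic linear functions there is a short proof.

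**Lemma 12** *For almost every $w\in V$, with $h=\langle w,\cdot\rangle$, the complex $\Omega^\bullet(X)[s]$ with differential $D=s\,\mathrm d+\mathrm dh\wedge$ is exact in all degrees less than $d$.*

**Proof** The variety $X$ is defined over a countable field $F\subset\mathbb{R}$. Let $v_1,\dots,v_n$ be the coordinates on $\mathbb{C}^n$. Introduce indeterminates $y_1,\dots,y_n$, and put $\theta=\sum_i y_i\,\mathrm dv_i$.

Locally on $X_F$, some $d$ of the forms $\mathrm dv_i$ are a basis of $\Omega^1$. In that basis, the coefficient of $\mathrm dv_i$ in $\theta$ is $y_i$ plus a combination of the $n-d$ variables $y_j$ not indexed by the basis. These $d$ coefficients form a regular sequence. Since $X_F$ is affine, the Koszul complex $(\Omega^\bullet(X_F)[s,y],\theta\wedge)$ is therefore exact below degree $d$.

The same holds for the differential $s\,\mathrm d+\theta\wedge$. Indeed, the top homogeneous part in $y$ of a closed form is killed by $\theta\wedge$, so it equals $\theta\wedge\beta$ with $\beta$ homogeneous in $y$. Subtracting $(s\,\mathrm d+\theta\wedge)\beta$ lowers the degree in $y$, and we iterate.

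For almost every $w$, the coordinates of $w$ are algebraically independent over $F$. The map $F[y]\to\mathbb{C}$, $y\mapsto w$, is then a localization followed by a field extension, so it is flat. Tensoring along it preserves exactness and gives the stated complex. ∎

**Step 1: an equivariant extension.** Put $M=G/H$. For $w,x\in V^H$, let $h(gH)=\langle w,gx\rangle$. This function is $T$-invariant because $T$ fixes $w$. Let $\xi$ be the vector field of a dense one-parameter subgroup of $T$, and let $\iota$ be contraction with $\xi$. We seek a $T$-invariant form $\alpha$ of mixed degree, polynomial in $s$, such that

$$(D-s\,\iota)\alpha=0,\qquad\text{and the degree-}d\text{ part of }\alpha\text{ is }\omega. \tag{2}$$

Let $x\in V^H_{\rm pr}$, so that $M\cong Gx$. The conclusion of Lemma 12 is a $G$-invariant property of $w$, so it holds for almost every $w\in V^H_{\rm pr}$. By averaging, it then holds for the subcomplex of $T$-invariant forms. On that subcomplex,

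$$D\iota+\iota D=s\mathcal L_\xi+\xi h=0.$$

Set $\alpha_0=\omega$ and solve $D\alpha_{j+1}=s\,\iota\alpha_j$ successively, with $\alpha_j$ of degree $d-2j$. This is possible because $\iota\alpha_j$ has degree less than $d$ and $D\iota\alpha_j=-\iota D\alpha_j=0$. If $\iota\alpha_j$ has degree zero, exactness says that it vanishes. Then $\alpha=\sum_j\alpha_j$ solves (2).

**Step 2: dependence on $(w,x)$.** The forms just found are $G$-finite, meaning that their translates span finite-dimensional spaces. By the Peter–Weyl theorem, the $G$-finite forms on $G/H$ make up a space of countable dimension. Hence a single finite-dimensional space of candidates $\alpha$ contains a solution for a set of $(w,x)$ of positive measure.

Within that space, (2) is a finite linear system whose coefficients are polynomials in $(w,x)$. Its matrix and augmented matrix have equal rank on a set of positive measure, so they have equal generic rank. The system therefore has a solution that is rational in $(w,x)$. Clearing denominators gives $\alpha$, polynomial in $(w,x)$, that solves (2) for all $(w,x)$ with $\omega$ replaced by $\Delta(w,x)\,\omega$. The system is real, so we may take $\alpha$ and $\Delta$ real.

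**Step 3: localization.** Put $s=1/t$ with $t>0$. Then (2) says that $(\mathrm d-\iota)(e^{th}\alpha)=0$. The localization formula of Berline–Vergne and Atiyah–Bott (Berline et al., 1992, Theorem 7.13) states that an invariant form $\beta$ with $(\mathrm d-\iota)\beta=0$ satisfies

$$\int_M\beta=\int_{M^T}\beta\wedge\mathrm{Eul}^{-1}.$$

Here $\mathrm{Eul}$ is the normalized equivariant Euler form of the normal bundle of $M^T$. Computed from a $G$-invariant metric, it is $Z_G(T)$-invariant and independent of $(w,x,t)$.

By conjugacy of maximal tori in $H$, we have $M^T=N_G(T)H/H$. This is a finite union of $Z$-orbits $Zn_jH$. Each has finite stabilizer in $Z$, since $T$ is a maximal torus of $n_jHn_j^{-1}$. Pulling back along the finite coverings $Z\to Zn_jH$ gives polynomials $p_{jk}$ with

$$\Delta\int_Ge^{t\langle w,gx\rangle}dg=\sum_{j,k}k!\,t^{-k}\int_Ze^{t\langle w,zn_jx\rangle}p_{jk}\,dz .$$

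Now $\int_{\mathbb{R}}e^{tb}(a-b)_+^k\,db=k!\,t^{-k-1}e^{ta}$. So the two sides of (1) have the same two-sided Laplace transform for $t>0$. Both are left-continuous in $b$, so they are equal. ∎

### A.3. Proof of Theorem 4

Case (i) is immediate.

In case (ii), $\langle w,zn_jx\rangle$ and $p_{jk}$ are Laurent polynomials in $z\in S^1$. We integrate a Laurent polynomial against $dz/(2\pi iz)$ over arcs whose endpoints are algebraic in $b$. The primitive is a Laurent polynomial plus a multiple of $\log z$, so the result is elementary.

In case (iii), lift to $SU(2)=S^3\subset\mathbb{R}^4$. Matrix coefficients of spin at most $1$ are polynomials of degree at most $2$. Absorb the constant term using $\|u\|^2=1$, and rotate. The integral becomes $\int_{S^3}(f-b)_+^k\,p\,du$, where $p$ is a polynomial and

$$f(u)=\sum_{i=1}^4(\lambda_iu_i^2+2a_iu_i).$$

Up to a constant factor, this is a $(k+1)$-fold primitive of the pushforward measure $\mu=f_*(p\,du)$.

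We compute the Laplace transform of $\mu$ by conditioning a Gaussian on its norm, as Kume and Wood (2005) do for the Fisher–Bingham distribution. Put

$$y(s)^2=\prod_i(s-\lambda_i),\qquad R(s)=s+\sum_i\frac{a_i^2}{s-\lambda_i},$$

with $y\sim s^2$ at infinity. For $t>0$ and $\operatorname{Re}s>\max_i\lambda_i$, completing the square gives

$$\int_{\mathbb{R}^4}e^{t(f(u)-s\|u\|^2)}p(u)\,du=\frac{\pi^2e^{t(R(s)-s)}}{t^2\,y(s)}\sum_{l=0}^Lt^{-l}q_l(s),$$

where each $q_l$ is a polynomial in the $(s-\lambda_i)^{-1}$.

The left side is a Laplace transform in the variable $\|u\|^2$, evaluated at $ts$. The right side is holomorphic in $s$ outside a disc and is $O(s^{-2})$. So we may invert at $\|u\|^2=1$ and close the Bromwich contour to a large circle $\gamma$:

$$\int e^{tb}\,d\mu(b)=\sum_{l=0}^L\frac{t^{-l-1}}{2\pi i}\oint_\gamma e^{tR(s)}\,\frac{q_l\,ds}{y}. \tag{3}$$

Multiply by $t^{L+1}e^{-t\beta}$, with $\beta$ large and real, and integrate over $t>0$:

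$$(-\partial_\beta)^{L+1}\int\frac{d\mu(b)}{\beta-b}=\sum_{l=0}^L(-\partial_\beta)^{L-l}\,\frac1{2\pi i}\oint_\gamma\frac{q_l\,ds}{(\beta-R)\,y}. \tag{4}$$

Let $C$ be the curve $y^2=\prod_i(s-\lambda_i)$ with the points $s=\lambda_i$ removed. Outside a finite set $\Sigma$, the map $R:C\to\mathbb{C}$ is a finite covering. Continue (4) to a real point $b\notin\Sigma$, once through the upper half-plane and once through the lower, deforming $\gamma$ so that it avoids the moving points $R^{-1}(\beta)$.

The two resulting cycles are homologous in $C$. Their difference is therefore an integer combination of small loops around the points of $R^{-1}(b)$. By the Stieltjes inversion formula and the residue theorem, near $b$ the derivative $\mu^{(L+1)}$ is a linear combination of derivatives of the algebraic functions $q_l/(yR')$, evaluated at roots $s(b)$ of $R(s)=b$.

Repeated integration in $b$, substituting $b=R(s)$, yields algebraic functions plus polynomials in $b$ times integrals $\int^{s(b)}R^{\,i}q_l\,ds/y$. These are incomplete elliptic integrals, or elementary functions if two $\lambda_i$ coincide. ∎

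For Remark 5, $\langle w,gx\rangle$ is a quadratic form in the unit quaternion representing $g$, with eigenvalues $\lambda_i$. Take $a=0$ and $p=1$ in (3), and collapse $\gamma$ onto the cuts $[\lambda_1,\lambda_2]$ and $[\lambda_3,\lambda_4]$. Then invert the Laplace transform as in Step 3 above.

### A.4. Proof of Theorem 7

We may assume $d\ge1$. Let $M=Gx$, and let $X$ and $\omega$ be as in Lemma 11. In this subsection put $h=-\langle w,\cdot\rangle$, so that caps are sublevel sets. Write

$$N(b)=\int_{M\cap\{h\le b\}}\omega=\bar{\mathbb 1}_{w,-b}(x),\qquad X_b=X\cap h^{-1}(b).$$

**Genericity.** For almost every $w$, the following hold.

1. The function $h$ has finitely many critical points on $X$, all nondegenerate. This is generic smoothness for the map from the conormal bundle of $X$ to $\mathbb{C}^n$.
2. The critical values are distinct. Indeed, the gradient in $w$ of a critical value is minus its critical point, so no two agree identically. In particular, non-real critical points, which come in conjugate pairs, have non-real values.
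3. The map $h:X\to\mathbb{C}$ is locally trivial at infinity over every $b$. To see this, Whitney-stratify the projective closure of $X$, with $X$ as the open stratum. By Bertini's theorem, $\{h=0\}$ is transverse, within the hyperplane at infinity, to all other strata. Hence so is the closure of every hyperplane $\{h=b\}$, and Thom's first isotopy lemma applies (Goresky and MacPherson, 1988).

Thus $h$ is a Lefschetz fibration. Let $c_1<\dots<c_m$ be the critical values on $M$. For small $\eta$, the set

$$S=\{0\le\operatorname{Im}b<\eta\}\setminus\{c_1,\dots,c_m\}$$

is simply connected and contains no critical value. Identify the groups $H_{d-1}(X_b)$ for all $b\in S$.

Let $\delta_i$ be the vanishing cycle at $c_i$. For $c_i<b<c_{i+1}$, let $M_i=M\cap\{h\le b\}$, and let $u_i$ be the class of $\partial M_i$. Set $u_0=u_m=0$. For a class $\gamma$, define the period $P_\gamma(b)=\int_\gamma\omega/\mathrm dh$, and put $P_i=P_{\delta_i}$. The restriction of $N$ to $(c_i,c_{i+1})$ continues to a function $N_i$ on $S$ with $N_i'=P_{u_i}$. At the two ends, $N_0=0$ and $N_m=1$.

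**Classical facts.** We use four standard results.

- **(F1) Picard–Lefschetz** (Arnold et al., 1988). The monodromy around $c_i$ is $\tau_i\gamma=\gamma\pm(\gamma\cdot\delta_i)\delta_i$. For even $d$ the intersection form is skew. For odd $d$ it is symmetric, and after a sign change depending only on $d$ it becomes a form $Q$ with $Q(\Sigma,\Sigma)=\chi(\Sigma)$ for every closed oriented totally real $(d-1)$-manifold $\Sigma\subset X_b$. In that case $Q(\delta_i,\delta_i)=2$, and $\tau_i$ is the reflection in $\delta_i$.
- **(F2) Periods.** Near $c_i$, the function $P_i$ is $(b-c_i)^{d/2-1}$ times a holomorphic function. It is nonzero because $\omega$ does not vanish at the critical point (Arnold et al., 1988). All periods satisfy one linear differential equation over $\mathbb{C}(b)$ (Deligne, 1970).
- **(F3) Leray's lemma** (Vassiliev, 2015, Lemma 4; the statement is local at a real Morse point). With suitable orientations, $u_i-u_{i-1}=\delta_i$. Hence $P_i=N_i'-N_{i-1}'$.
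- **(F4) Picard–Vessiot** (van der Put and Singer, 2003, Section 1.5). The Liouvillian solutions of a linear equation over $\mathbb{C}(b)$ form a subspace preserved by the differential Galois group, and hence by monodromy. The group induced on this subspace is virtually solvable, that is, it has a solvable subgroup of finite index.

**Proof of (ii).** Suppose that all $N_i$ are algebraic, and put $J_i=N_i-N_{i-1}$. A branch of an algebraic function has a single limit at $c_i$, and $N$ is continuous, so $J_i\to0$ at $c_i$. By (F2) and (F3), $J_i$ is then $(b-c_i)^{d/2}$ times a holomorphic function.

Since $d$ is odd, $-J_i$ is a Galois conjugate of $J_i$. So in a finite Galois extension of $\mathbb{C}(b)$ containing all the $J_i$, each of them has trace zero. This contradicts $\sum_iJ_i=1$.

**Proof of (i).** Suppose that $N$ is piecewise Liouvillian. Then every $P_i$ is Liouvillian. For $A\subset\{1,\dots,m\}$, let $\Lambda_A$ be the integer span of $\{\delta_i:i\in A\}$ modulo the radical of the intersection form on that span. Let $\Gamma_A$ be the group generated on $\Lambda_A$ by $\{\tau_i:i\in A\}$.

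If $\sum_{j\in A}a_jP_j=0$, then continuation around $c_i$ gives $\big(\sum_j a_j\,\delta_j\cdot\delta_i\big)P_i=0$. Hence $\sum_ja_j\delta_j$ lies in the radical. So $P_j\mapsto\delta_j$ defines an equivariant surjection from the span of $\{P_j:j\in A\}$ onto $\Lambda_A\otimes\mathbb{C}$. By (F4), *every $\Gamma_A$ is virtually solvable*. We find an $A$ for which this fails.

*Even $d$.* Some $M_j$ has $\chi<0$, so some critical point on $M$, with value $c_i$, has odd index $\lambda$. Work in $X_b$ for $b$ slightly larger than $c_i$. Let $u^+$ and $u^-$ be the transports of the real cycle $\partial M_{i-1}$ above and below $c_i$.

In real Morse coordinates, $\delta_i$ is a sphere with $d-\lambda$ real and $\lambda$ imaginary coordinates. So complex conjugation sends $\delta_i$ to $-\delta_i$. It also fixes $u_i$ and exchanges $u^+$ with $u^-$. Conjugating $u_i-u^+=\delta_i$ gives $u_i-u^-=-\delta_i$.

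Since $P_i\neq0$, we get $u^+\ne u^-$. Thus $\tau_i$ moves $u_{i-1}=\sum_{j<i}\delta_j$, and so $\delta_j\cdot\delta_i\ne0$ for some $j<i$. For $A=\{i,j\}$, the group $\Gamma_A$ is generated by two transvections of a plane with different fixed lines. It is Zariski dense in $SL_2$, so it is not virtually solvable.

*Odd $d$.* By (F1),

$$Q(u_i,u_i)=\chi(\partial M_i)=2\chi(M_i).$$

This quantity changes by $\pm2$ at each step, and it is negative for some $i$.

Join $i$ to $j$ when $Q(\delta_i,\delta_j)\ne0$. For each connected component $A$ of this graph, put $u_i^A=\sum_{j\in A,\,j\le i}\delta_j$. Then $Q(u_i,u_i)=\sum_AQ(u_i^A,u_i^A)$, and at step $i$ only the term with $i\in A$ changes. All terms start at $0$, so some term passes from $0$ to $-2$.

At that step, $u=u_{i-1}^A$ satisfies $Q(u,u)=0$ and $Q(u,\delta_i)=-2$. Thus $\Lambda_A$ contains a nonzero isotropic vector. The following lemma, a variant of a dichotomy of Deligne (1980, Section 4.4), completes the proof.

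**Lemma 13** *Let $(\Lambda,Q)$ be a nondegenerate integral lattice spanned by vectors $\delta_j$ with $Q(\delta_j,\delta_j)=2$, whose non-orthogonality graph is connected. If $\Lambda$ has a nonzero isotropic vector, then the group $\Gamma$ generated by the reflections in the $\delta_j$ is not virtually solvable.*

**Proof** A nonzero invariant subspace of $L=\Lambda\otimes\mathbb{C}$ contains a vector that is not orthogonal to some $\delta_j$. It then contains that $\delta_j$, and by connectedness all of them. So $L$ is irreducible.

If $\Gamma$ were finite, it would preserve a definite real form, proportional to $Q$ by Schur's lemma. The isotropic vector excludes this, so $\Gamma$ is infinite.

Suppose that $\Gamma$ is virtually solvable. The identity component of its Zariski closure is then nontrivial, solvable and normal. By the Lie–Kolchin theorem and irreducibility, $L$ is a direct sum of weight spaces $L_\psi$ for this subgroup, and $\Gamma$ permutes them transitively. All weights are therefore nontrivial, and $\psi\ne\psi^{-1}$ because the subgroup is connected. So each $L_\psi$ is isotropic and is paired by $Q$ with $L_{\psi^{-1}}$.

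A generating reflection $\tau$ cannot preserve every weight space, since its $(-1)$-eigenline is not isotropic. As $\tau-1$ has rank one, $\tau$ exchanges exactly two weight spaces, both of them lines. Its action on weights commutes with inversion, so these are $L_\psi$ and $L_{\psi^{-1}}$ for some $\psi$. Hence each $L_\psi\oplus L_{\psi^{-1}}$ is $\Gamma$-invariant, and $\dim L=2$.

A nondegenerate lattice of rank two with an isotropic vector has exactly four primitive isotropic vectors. They span $L$, and $\Gamma$ permutes them. So $\Gamma$ is finite, a contradiction. ∎

**Disconnected groups.** If $G$ is disconnected, $N$ is the mean of the corresponding functions for the components of $Gx$. These components are orbits of the identity component, so closed forms for it give one for $G$.

Conversely, by the gradient argument in item 2, different components have disjoint sets of critical values for almost every $w$. Each difference $N_i-N_{i-1}$ then comes from a single component. So each piece of a component's function is a constant multiple of a sum of such differences. It is therefore Liouvillian, or algebraic, whenever the pieces of $N$ are.

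### A.5. Proof of Theorem 8

We use the fact that a compact manifold with a torus action, possibly with boundary, has the same Euler characteristic as the fixed set. In particular, for compact groups $K'\subset K$, the number $\chi(K/K')$ is positive if the ranks agree, and zero otherwise.

**Lemma 14** *Suppose that $K=G_{x_0}$ has the same rank as $H$, and that $Gx_0$ has a regular cap $\{\langle w_0,\cdot\rangle\ge b\}$ with $\chi<0$. Then for all $w$ near $w_0$ and all principal $x$ near $x_0$, the cap $\{\langle w,\cdot\rangle\ge b\}$ of $Gx$ is regular and has $\chi<0$.*

**Proof** By the slice theorem, $Gx=G(x_0+y)$ for a small normal vector $y$, and the stabilizer of $x_0+y$ is $K_y\subset K$. For $0\le t\le1$, consider the functions

$$g\mapsto\langle w_0+t(w-w_0),\,g(x_0+ty)\rangle.$$

They descend to $G/K_y$. On $G$ they are all $C^1$-close to the one at $t=0$, so $b$ is a regular value of each. Their superlevel sets in $G/K_y$ are therefore diffeomorphic. At $t=0$, the superlevel set fibers over the given cap with fiber $K/K_y$, and $\chi(K/K_y)>0$. ∎

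This proves Theorem 8 when (c) fails. The compact connected groups of rank at most one are the trivial group, the circle, $SU(2)$ and $SO(3)$. So if (b) fails, one of the next two lemmas supplies the hypothesis of Lemma 14.

**Lemma 15** *Let $G$ be compact, not necessarily connected, with $r\ge2$. Then some principal orbit has a regular cap with $\chi<0$.*

**Proof** Orbits lie on spheres about the origin. So the caps in direction $w$ are the intersections of the orbit with closed balls centered at $w$.

If $r$ is even, a principal orbit $Gx$ has positive even dimension and $\chi=0$. The complement in $Gx$ of a small open ball around $x$ is a regular cap in direction $-x$, and it has $\chi=-1$.

If $r$ is odd, we use induction on $\dim G$. A maximal torus of $G$ acts nontrivially on $V$, so we may pick $x_0\ne0$ in one of its irreducible planes. Then $K=G_{x_0}$ satisfies

$$\dim K<\dim G,\qquad\operatorname{rank}K\ge\operatorname{rank}G-1.$$

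By the slice theorem, the principal stabilizers of $K$ on $W=(\mathfrak gx_0)^\perp$ are conjugate to $H$. So $(K,W)$ has rank difference at least $r-1\ge2$. By induction, there are a principal point $y\in W$ and a ball $B(v,\rho)$ with $v\in W$ such that $Ky\cap B(v,\rho)$ is a regular cap with $\chi<0$.

For small $\epsilon>0$, the point $x=x_0+\epsilon y$ is principal. Consider the cap $Gx\cap B(x_0+\epsilon v,\epsilon\rho)$. Points of $Gx$ within $O(\epsilon)$ of $x_0$ are uniquely of the form $\exp(\epsilon\zeta)(x_0+\epsilon u)$, with $u\in Ky$ and $\zeta$ in a bounded subset of $\mathfrak k^\perp$. After subtracting $x_0$ and dividing by $\epsilon$, this parametrization converges smoothly to $(\zeta,u)\mapsto\zeta x_0+u$.

The limiting cap is

$$\{(\zeta,u):\|\zeta x_0\|^2+\|u-v\|^2\le\rho^2\}.$$

It is regular, and it deformation retracts onto $Ky\cap B(v,\rho)$. For small $\epsilon$, our cap is regular and diffeomorphic to it. ∎

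**Lemma 16** *Suppose that $Z$ is $SU(2)$ or $SO(3)$, and that the largest spin of $U$ is $k/2$ with $k\ge3$. Then the hypothesis of Lemma 14 holds for some $x_0$.*

**Proof** Let $T_G\supset T$ be a maximal torus of $G$. Let $SU(2)$ act on $U$ through $Z$, with its diagonal circle mapping onto $T_G/T$. Let $E\subset U$ be the real subspace whose complexification is the sum of the weight spaces of weights $\pm k$. Fix $0\ne x_0\in E$.

*The stabilizer.* Applied to a nonzero vector of $E$, the three standard generators of $\mathfrak{sl}_2$ give nonzero vectors supported in weights $\{\pm k\}$, $\{k-2\}$ and $\{2-k\}$. These sets are disjoint because $k\ge3$. So nonzero vectors of $E$ have finite stabilizers in $Z$. Any torus containing $T$ lies in $Z_G(T)$, so $T$ is a maximal torus of $G_{x_0}$. Thus $G_{x_0}$ has the same rank as $H$.

*The fixed set.* It follows that $(Gx_0)^T=N_G(T)x_0$, a finite union of $Z$-orbits. By conjugacy of maximal tori in $Z_G(T)$, each coset of $Z_G(T)$ in $N_G(T)$ contains an element that normalizes $T_G$. This element acts on the circle $T_G/T$ by the identity or by inversion, so it preserves $E$. Hence

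$$(Gx_0)^T=Zy_1\sqcup\dots\sqcup Zy_J,\qquad 0\ne y_j\in E.$$

*The height function.* Let $(z_1,z_2)$ be the first column of $z\in SU(2)$. The corner matrix coefficients of $\mathrm{Sym}^k\mathbb{C}^2$ are, up to sign, $z_1^k$, $z_2^k$ and their conjugates. So for $w\in E$,

$$\langle w,zy_j\rangle=\operatorname{Re}f_j(z_1,z_2),\qquad f_j=a_jz_1^k+a_j'z_2^k,$$

where $a_j$ and $a_j'$ are real-linear in $w$. Neither vanishes identically: take $w=zy_j$ with $(z_1,z_2)=(1,0)$ or $(0,1)$. Choose $w\in E$ so that all $a_j$ and $a_j'$ are nonzero.

*The Euler characteristic.* By Euler's identity, $0$ is a regular value of $\operatorname{Re}f_j$ on $S^3$. The set $S^3\cap\{\operatorname{Re}f_j\ge0\}$ is then homotopy equivalent to the cone $\{\operatorname{Re}f_j>0\}\subset\mathbb{C}^2$. By homogeneity, this cone is the product of a half-plane with the Fermat curve $f_j=1$. That curve has genus $\binom{k-1}2$ and $k$ punctures, so its Euler characteristic is $2k-k^2$.

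Finally, take a regular value $b$ of $\langle w,\cdot\rangle$ on $Gx_0$ sufficiently close to $0$. The corresponding cap is $T$-invariant, so its Euler characteristic is that of its fixed set:

$$\chi=\sum_{j=1}^J\frac{2k-k^2}{|SU(2)_{y_j}|}<0 .$$

∎
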